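# Counting Collisions: The Optimal Bias of Mixed Gradient Aggregation Against Tailored Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed gradient aggregation defends distributed SGD by drawing the aggregation rule in secret. We determine how much this secrecy can reduce the bias of the aggregate.

Suppose that each rule reads $k$ gradients in dimension $d$, that honest gradients have covariance at most $\sigma^2I$, and that a small constant fraction of the workers is Byzantine. If the adversary learns which workers are read, every rule has squared bias $\Omega(\sigma^2d/k)$. If it does not, and the mean squared error may be as large as $K\sigma^2d$ with $K\ge k$, we prove that the optimal squared bias is
$$\Theta\Big(\frac{\sigma^2d}{kL}\Big),\qquad L=\min\{k,\ln K\},$$
whenever $kL^2\le d$. Secrecy can thus square the effective number of workers, but with polynomially bounded moments it gains only a logarithmic factor. The optimal rule runs in polynomial time and gives almost sure guarantees for SGD. The lower bound holds for every pool and every mixing distribution.

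## 1 Introduction

Robust aggregation rules protect distributed SGD from Byzantine workers, but an adversary that knows the rule can tailor its messages to it (Fang et al., 2020; Xie et al., 2020). In response, Ramezani-Kebrya et al. (2022) proposed MixTailor, which draws a rule from a pool after the messages are fixed. Their analysis rests on two properties of the output $U$: small bias $\|\mathbb EU-\nabla F\|$ and finite moments. Small steps average out the variance, while the bias remains. Their bias bounds are for the deterministic Krum rule, and leave open whether a mixture can do better than every rule known to the adversary.

If all rules in the pool read the same gradients, it cannot. The average of the pool is a deterministic rule with the same bias and no larger moments. However, the rules may read different workers. Each step then uses only $k$ gradients, while the expected output depends on the entire population.

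This leads to a basic question in robust statistics. *How small can the bias of a robust mean estimator be when the number of samples $k$ is far below the dimension $d$?* The optimal mean squared error is of order $\sigma^2(1+d/k)$. The sample mean on clean data has error $\sigma^2d/k$ and no bias, so one could hope for a dimension-free bias. To our knowledge, no bounds between $\sigma^2$ and $\sigma^2d/k$ were known for general estimators. We show that neither is the answer.

### 1.1 Summary of contributions

- We prove that every mixed rule has squared bias $\Omega(\sigma^2d/(kL))$. The attack only replays vectors drawn from the honest distribution.
- We construct a polynomial-time mixed rule with squared bias $O(\sigma^2(1+\sqrt{d/k}+d/(kL)))$. This matches the lower bound when $kL^2\le d$.
- We derive an almost sure guarantee for nonconvex SGD, with non-iid workers and Byzantine identities that change over time.

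For a fixed small Byzantine fraction, the results read as follows.

| Workers read | Moment budget | Range | Best squared bias |
|---|---|---|---|
| revealed | any | all $k$ | $\Omega(\sigma^2d/k)$ |
| secret | $K=d^{\Theta(1)}$ | $\ln d\lesssim k\lesssim d/\ln^2d$ | $\Theta(\sigma^2d/(k\ln d))$ |
| secret | $K\ge e^k$ | $k\le d^{1/3}$ | $\Theta(\sigma^2d/k^2)$ |

### 1.2 Related work

**Robust aggregation and Byzantine resilience.** In our normalization, the squared bias bounds of Blanchard et al. (2017) and Ramezani-Kebrya et al. (2022) are at least of order $\sigma^2d$. Karimireddy et al. (2021) showed that rules without history have an error floor. Allouah et al. (2024) analyzed client subsampling with a given robust rule. We optimize over all rules.

**Robust mean estimation.** Minimax bias goes back to Huber (1964), in the limit of infinitely many samples. With enough samples, dimension-free error is attainable efficiently (Diakonikolas et al., 2019; Steinhardt et al., 2018). For $k$ samples and a small constant contamination, squared error $O(\sigma^2(1+d/k))$ is optimal (Lugosi and Mendelson, 2021). This is the best earlier bound on the squared bias that we know. Dimension-dependent lower bounds are known for particular families of estimators, for example in Tian et al. (2026). Diakonikolas et al. (2022) obtain dimension-free error with little memory, using more than $d$ samples.

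**Oblivious and adaptive adversaries.** Canonne et al. (2023) separated these adversaries for mean testing, using statistics of the Gram matrix. Blanc and Valiant (2025) showed that they are equivalent up to a polynomial change in sample size. Both works concern success probabilities rather than bias.

**Estimating the unseen.** A gain from $k$ to $k\ln k$ effective samples is familiar from support estimation (Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2019). We take from Wu and Yang the idea of estimating a Chebyshev polynomial without bias from counts. Our pruning step adapts the spectral filter of Acharya et al. (2022) for random graphs.

***Notation:*** *$\|\cdot\|$ is the Euclidean norm, $(a)_j$ is a falling factorial, $\Delta_z$ is the point mass at $z$, and $\mathcal N_\mu=\mathcal N(\mu,I)$. The letters $c,C$ denote positive absolute constants that may change from line to line.*

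## 2 Gradient aggregation, informed adversary, and tailored attacks

The server minimizes $F:\mathbb R^d\to\mathbb R$ by updates $\mathbf w_{t+1}=\mathbf w_t-\eta_tU_t$. We describe one iteration and write $\mu=\nabla F(\mathbf w_t)$.

### 2.1 Informed adversary

The messages of all workers form a *population*
$$P=(1-\delta)P_0+\delta Q .$$
We call it *admissible* if the honest part $P_0$ has mean $\mu$ with $\|\mu\|\le R$ and covariance at most $\sigma^2I$. This covariance includes both sampling noise and heterogeneity across workers.

The adversary chooses $Q$ freely, knowing $P_0$, the pool and the mixing distribution. With finitely many workers, $P$ is the empirical distribution of their messages, so the adversary sees every honest gradient. We allow arbitrary distributions in order to cover arbitrarily large populations. Minibatch training on a poisoned dataset fits the same model.

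### 2.2 Knowledge of the server

The server knows $\sigma$ and $R$, where $R\ge\sigma\sqrt d$. After $P$ is fixed, it draws a rule from its pool and a *cohort* of $k$ workers, uniformly with replacement. Its output is
$$U=\mathrm{AGG}_\xi(x_1,\dots,x_k),\qquad x_1,\dots,x_k\overset{\text{iid}}\sim P,$$
where $\xi$ is an independent seed. The pool is arbitrary.

**Definition 1.** A mixed rule has *bias* $b$ and *budget* $K<\infty$ if, for every admissible population,
$$\|\mathbb EU-\mu\|\le b\qquad\text{and}\qquad\mathbb E\|U-\mu\|^2\le K\sigma^2d .$$
Let $b^\star(k,K)$ be the infimum of the bias over mixed rules with budget $K$.

A rule with bias $b$ satisfies the alignment condition $\mathbb E[U]^\top\nabla F>0$ of Ramezani-Kebrya et al. (2022) whenever $\|\nabla F\|>b$.

### 2.3 Tailored attacks against a revealed cohort

For comparison, suppose that each position in the cohort is still Byzantine independently with probability $\delta$, but the adversary learns these positions before it chooses its messages.

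**Proposition 1.** *If the cohort is revealed, every mixed rule with a finite budget has bias at least $\delta\sigma\sqrt d/(\sqrt k+\pi)$.*

*Proof.* See Appendix A.1. ∎

The attack fixes $k$ draws from the honest distribution and sends the $i$-th draw from position $i$. The cohort looks clean, but the sampling error of the fixed list never averages out.

## 3 Mixed gradient aggregation with collision weights

When the cohort is secret, an adversary that replays a list cannot prevent the server from reading the same entry twice. Entries of mass $p$ cause squared bias of order $\sigma^2dp$. Deleting repeated entries suppresses masses above $1/k$. Giving them suitable signed weights suppresses much smaller masses in expectation.

**Lemma 1.** *Let $r\le m/2$ be odd. There is an explicit $W:\{0,\dots,2m\}\to\mathbb R$ with $|W|\le6^r$ such that $\varphi(p)=\mathbb E\,W(\mathrm{Bin}(2m,p))$ satisfies, for all $p\in[0,1]$,*
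$$0\le\varphi(p)\le1,\qquad p\,\varphi(p)\le\frac2{mr},\qquad\varphi(p)\ge1-2mrp .$$
*If $r=1$, then $0\le W\le1$.*

*Proof.* See Appendix A.3. ∎

A general attack uses correlated vectors rather than exact copies. Our rule treats large inner products as collisions, and controls the remaining correlations by pruning the Gram matrix. We rescale so that $\sigma=1$.

**Centering.** Read $k_0=\lfloor k/250\rfloor$ gradients. Choose the one that minimizes the radius of a ball around it containing more than half of them. Project it onto the ball of radius $R$ about the origin, and call the result $o$. From now on, replace by $o$ every gradient farther than $40\sqrt d$ from $o$. All squared distances are then at most $D=6400d$.

**One stage.** A stage with parameters $(m,r)$ reads $7m$ fresh gradients and updates an estimate $U$. The first $m$ of them are the *candidates* $x_1,\dots,x_m$.

1. *Inner products.* From $2m$ gradients $z_j,z'_l$, define
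$$\hat\kappa(x,y)=\operatorname{med}_{j\le m}\operatorname{med}_{l\le m}\langle x-z_j,\,y-z_l'\rangle .$$
Use $2m$ more to define an independent copy $\hat\kappa'$.

2. *Pruning.* For $\alpha\in\mathbb R^m$ with $\sum_i\alpha_i=0$, let
$$A(\alpha)=\Big\|\sum_i\alpha_ix_i\Big\|^2-\sum_i\alpha_i^2\,\hat\kappa'(x_i,x_i).$$
Start with $S=\{1,\dots,m\}$ and put $\theta=C_1(m+\sqrt{mD})$. Find a unit zero-sum $\alpha$ supported on $S$ that maximizes $|A(\alpha)|$. If $|A(\alpha)|>\theta$, delete one index, choosing $i$ with probability $\alpha_i^2$, and repeat. If $|S|$ falls below $m/2$, set $S=\emptyset$ and stop pruning.

3. *Collisions.* Put $\tau=10^5mr$ and $\psi(u)=\min\{u^2/\tau,|u|\}$. Read $y_1,\dots,y_{2m}$. Independently for each pair $(i,l)$, declare a collision with probability $\psi(\hat\kappa(x_i,y_l))/D$. Let $N_i$ count the collisions of $x_i$.

4. *Update.* Set
$$U\leftarrow U+\frac1m\sum_{i\in S}W(N_i)\,(x_i-U).$$

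**Schedule.** Let $\gamma=\sqrt{15/16}$ and $m_j=\lfloor\gamma^jk_0\rfloor$. Let $r_j$ be the largest odd integer not exceeding $\max\{1,c_1\gamma^jL\}$. Let $J$ be the last index with $m_J\ge m_*$. Start from $U=o$ and run the stages $(m_j,r_j)$ for $j=J,J-1,\dots,0$.

Here $C_1$ and the integer $m_*$ are large absolute constants, and $c_1$ is a small one. The rule reads at most $k_0+7k_0/(1-\gamma)\le k$ gradients. It needs only their Gram matrix to compute its weights, so it takes $O(k^2d)+\mathrm{poly}(k)$ operations. It keeps no state between iterations of SGD.

## 4 Theoretical guarantees

Throughout this section,
$$K\ge k\ge C\Big(\frac1\delta+\ln\frac R{\sigma\sqrt d}\Big),\qquad L=\min\{k,\ln K\},$$
where $C$ is sufficiently large. We begin with the limit on every pool.

**Theorem 1.** *For $0<\delta<1/2$, every mixed rule with budget $K$ and bias $b$ satisfies*
$$b^2\ge c\,\delta^2\sigma^2\Big(1+\frac d{kL}\Big).$$
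*This holds even if $P_0$ is known to be Gaussian with covariance $\sigma^2I$.*

*Proof.* See Appendix A.2. ∎

**Theorem 2.** *For $0<\delta\le1/20$, the rule of Section 3 has bounded output, budget $K$, and bias $b$ with*
$$b^2\le C\sigma^2\Big(1+\sqrt{\frac dk}+\frac d{kL}\Big).$$

*Proof.* See Appendix A.4. ∎

When $kL^2\le d$, the last term dominates the other two. This gives our main result.

**Corollary 1.** *For fixed $\delta\in(0,1/20]$ and $kL^2\le d$,*
$$b^\star(k,K)^2=\Theta\Big(\frac{\sigma^2d}{k\min\{k,\ln K\}}\Big).$$

**Remark 1.** For $k\le d^{1/3}$ and a large enough budget, a revealed cohort needs $\Omega(k^2)$ workers to match a secret cohort of $k$, by Proposition 1. Theorem 1 shows that this quadratic gain is the largest possible, and that it requires an exponential budget. With a polynomial budget, no choice of pool gains more than a factor $O(\ln d)$ in squared bias.

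**Remark 2.** The proof of Theorem 2 uses the dimension only through $\operatorname{tr}\operatorname{Cov}(P_0)\le\sigma^2d$. So $d$ may be replaced there by a known bound on $\operatorname{tr}\operatorname{Cov}(P_0)/\sigma^2$.

Finally, the bias alone controls the asymptotic guarantee for SGD.

**Theorem 3.** *Let $F$ be bounded below with Lipschitz gradient, and let $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Suppose that the population at step $t$, which may depend on the whole past, is admissible with honest mean $\nabla F(\mathbf w_t)$. With the rule and the bias $b$ of Theorem 2, almost surely*
$$\limsup_{T\to\infty}\frac{\sum_{t\le T}\eta_t\|\nabla F(\mathbf w_t)\|^2}{\sum_{t\le T}\eta_t}\le b^2 .$$

*Proof.* See Appendix A.5. ∎

## 5 Conclusions and future work

Hiding the rule reduces the optimal bias because it stops Byzantine workers from avoiding collisions with each other. When $kL^2\le d$, the gain in squared bias is of order $L$, the logarithm of the moment budget capped at $k$.

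In the range $d/L^2<k<d$, our bounds may differ by a factor $O(\sqrt L)$. In particular, we do not know whether $o(d)$ gradients suffice for dimension-free bias; Theorem 1 shows that $\Omega(\sqrt d)$ are necessary. We have not determined the dependence on $\delta$. Our constants are large, and we make no empirical claim. The lower bound concerns the bias of one aggregation step, and is not a lower bound on the limiting gradient norm of every training method.

## A Appendix

We take $\sigma=1$ throughout.

### A.1 Proof of Proposition 1

Let $h(x_1,\dots,x_k)=\mathbb E_\xi U$. A finite budget makes $h$ bounded, because the adversary can give any prescribed tuple probability at least $(\delta/k)^k$. This justifies the differentiation under Gaussian integrals here and in A.2.

Both lower bounds use the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

**Lemma 2.** *Let $\mu$ have density $q(\mu)=\prod_i\cos^2(\pi\mu_i/2)$ on $[-1,1]^d$. Given $\mu$, let $z_1,\dots,z_N$ be iid from $\mathcal N_\mu$. Suppose that $V(\mu,z)$ is smooth in $\mu$ with bounded first derivatives, and that $\|V-\mu\|\le b$. Then*
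$$\mathbb E\operatorname{div}_\mu V\ge d-b\sqrt{d(N+\pi^2)} .$$

*Proof.* The score of the joint density with respect to $\mu$ is $s=\nabla\ln q(\mu)+\sum_j(z_j-\mu)$, and $\mathbb E\|s\|^2=d(\pi^2+N)$. Since $q$ vanishes on the boundary, $\mathbb E\operatorname{div}_\mu(V-\mu)=-\mathbb E\langle V-\mu,s\rangle$. Apply Cauchy–Schwarz. ∎

Draw $\mu\sim q$ and $z_1,\dots,z_k\sim\mathcal N_\mu$, and take $P_0=\mathcal N_\mu$. A Byzantine worker in position $i$ sends $z_i$. Given only $\mu$, the cohort is iid from $\mathcal N_\mu$ and independent of the set of Byzantine positions.

Let $V(\mu)=\int h\,d\mathcal N_\mu^{\otimes k}$. If position $i$ is honest, then $z_i$ is independent of $U$ given $\mu$. Therefore
$$b\sqrt{kd}\ge\mathbb E\Big\langle\mathbb E[U\mid\mu,z]-\mu,\sum_i(z_i-\mu)\Big\rangle=\delta\sum_i\mathbb E\langle U-\mu,x_i-\mu\rangle=\delta\,\mathbb E\operatorname{div}V .$$
By Lemma 2 with $N=0$, the right side is at least $\delta(d-\pi b\sqrt d)$. Rearranging proves the claim. ∎

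### A.2 Proof of Theorem 1

The distributions $\mathcal N_0$ and $\mathcal N_{\delta e_1}$ are within total variation distance $\delta$, so they can be contaminated to the same population. Hence $b\ge\delta/2$. It remains to prove $b^2\ge c\delta^2d/(kL)$, and we may assume $b\le\sqrt d$.

Symmetrize $h$, and write $\bar U(P)=\int h\,dP^{\otimes k}$. This is defined for complex measures $P$ as well. Note that $L\ge\ln k\ge1$.

**The attack.** Put
$$X=\tfrac14\sqrt{L/k},\qquad J=\lceil9L\rceil,\qquad M=\pi J/X,$$
so that $36\pi\sqrt{kL}\le M\le40\pi\sqrt{kL}$. For $0\le j<J$, let
$$s_j=\frac{(j+\frac12)\pi}M,\qquad p_j=s_j^2,\qquad\nu_j=\frac1{M^2s_j^4}.$$
The series $\sum_j(j+\frac12)^{-2}=\pi^2/2$ and $\sum_j(j+\frac12)^{-4}=\pi^4/6$ give
$$\sum_js_j^{-2}\le M^2/2,\qquad\sum_j\nu_jp_j\le\tfrac12,\qquad\sum_j\nu_j\le M^2/6.\tag{1}$$

Draw $\mu\sim q$. Independently for each $j$, create a $\mathrm{Poisson}(\nu_j)$ number of atoms $(p_j,z)$, with independent locations $z\sim\mathcal N_\mu$. Call this configuration $\omega$. For any configuration define
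$$\Omega=1+\sum_{(p,z)\in\omega}p,\qquad Q_\omega=\frac1\Omega\Big(\mathcal N_\mu+\sum_{(p,z)\in\omega}p\,\Delta_z\Big),\qquad P_\omega=(1-\delta)\mathcal N_\mu+\delta Q_\omega .$$
Every $P_\omega$ is admissible. With a fresh $z\sim\mathcal N_\mu$, define the response to one additional atom by
$$\Gamma(p)=\frac1d\,\mathbb E\big\langle\bar U(P_{\omega+(p,z)})-\mu,\ z-\mu\big\rangle .$$
Then $\Gamma(0)=0$. Moreover,
$$P_{\omega+(p,z)}=P^{(t)}:=(1-\delta)\mathcal N_\mu+(\delta-t)Q_\omega+t\Delta_z,\qquad t=\frac{\delta p}{\Omega+p}.\tag{2}$$
Since $\bar U(P^{(t)})$ is a polynomial in $t$ of degree at most $k$ with bounded coefficients, $\Gamma$ is analytic on $|p|<1$.

**Step 1: small bias forces a small response at the masses $p_j$.** Let $Y=\sum_{(p,z)\in\omega}\Gamma(p)(z-\mu)$. Then $\mathbb E\|Y\|^2=d\sum_j\nu_j\Gamma(p_j)^2$.

The Mecke formula (Last and Penrose, 2017) states that, for integrable $\Phi$,
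$$\mathbb E\sum_{(p,z)\in\omega}\Phi(p,z,\omega)=\sum_j\nu_j\,\mathbb E\,\Phi(p_j,z,\omega+(p_j,z)).$$
Applying it conditionally on $\mu$ gives $\mathbb E\langle\bar U(P_\omega)-\mu,Y\rangle=d\sum_j\nu_j\Gamma(p_j)^2$. By Cauchy–Schwarz,
$$\sum_j\nu_j\Gamma(p_j)^2\le b^2/d.\tag{3}$$

**Step 2: the response has a large slope at zero.** Let $\iota(z)=k\int h(z,\cdot)\,dP_\omega^{\otimes(k-1)}$. Differentiating (2) gives
$$\Gamma'(0)=\frac1d\,\mathbb E\Big[\frac\delta\Omega\langle\iota(z),z-\mu\rangle\Big].$$
The coefficient of $\mathcal N_\mu$ in $P_\omega$ is $1-\delta+\delta/\Omega$. With the atoms held fixed, we therefore have
$$\operatorname{div}_\mu\bar U(P_\omega)=(1-\delta+\delta/\Omega)\,\mathbb E_z\langle\iota(z),z-\mu\rangle .$$
It follows that
$$\Gamma'(0)=\frac1d\,\mathbb E\Big[\frac\delta{(1-\delta)\Omega+\delta}\operatorname{div}_\mu\bar U(P_\omega)\Big].$$
The fraction depends only on the masses, and lies between $\delta/\Omega$ and $\delta$. Apply Lemma 2 conditionally on the masses. Jensen's inequality and (1) then give
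$$\Gamma'(0)\ge\frac{2\delta}3-\delta b\sqrt{\frac{M^2/6+\pi^2}d}\ge\frac{2\delta}3-\frac{Mb}{\sqrt d}.\tag{4}$$

**Step 3: $|\Gamma(p)|\le e^{2L}$ for complex $|p|\le L/(4k)$.** For such $p$ we have $|t|\le\delta L/(3k)\le\delta/3$.

Suppose first that $L=\ln K$. The population $P^{(|t|)}$ is admissible, and the variation measure of $P^{(t)}$ satisfies
$$|P^{(t)}|\le\frac{\delta+|t|}{\delta-|t|}\,P^{(|t|)}\le\Big(1+\frac Lk\Big)P^{(|t|)} .$$
Since $P^{(t)}$ has total mass one, $\|\bar U(P^{(t)})-\mu\|\le e^L\sqrt{Kd}\le e^{2L}\sqrt d$.

Suppose next that $L=k$. Bernstein's growth inequality states that a polynomial of degree $k$ bounded by one on $[-1,1]$ is at most $(|u|+\sqrt{|u|^2+1})^k$ in modulus at $u\in\mathbb C$. The polynomial $t\mapsto\langle\bar U(P^{(t)})-\mu,z-\mu\rangle$ is bounded by $b\|z-\mu\|$ on $[0,\delta]$. Taking $u=2t/\delta-1$, so that $|u|\le5/3$, bounds it by $4^kb\|z-\mu\|\le e^{2L}\sqrt d\,\|z-\mu\|$.

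In both cases the claim follows from $\mathbb E\|z-\mu\|\le\sqrt d$.

**Step 4: interpolation.** We use a damped form of M. Riesz's interpolation formula. Integrate
$$\frac{\Gamma(s^2)\,e^{-12Ls^2/X^2}}{s^3\cos(Ms)}$$
around the rectangle $|\operatorname{Re}s|\le X$, $|\operatorname{Im}s|\le X/2$. Step 3 applies throughout this rectangle.

- On the vertical sides, $|\cos(Ms)|\ge1$ and the exponential is at most $e^{-9L}$ in modulus.
- On the horizontal sides, $|\cos(Ms)|\ge\sinh(\pi J/2)\ge e^{12L}$ and the exponential is at most $e^{3L}$.

The perimeter is $6X$, and $|s|\ge X/2$ on the contour. So the sum of the residues has modulus at most
$$\frac{6X}{2\pi}\cdot\frac8{X^3}\,e^{-7L}\le123\,k^{-6}\le\frac\delta8 .$$
The residue at zero is $\Gamma'(0)$. The other poles are $\pm s_j$, with residues of modulus at most $|\Gamma(p_j)|/(Ms_j^3)=\sqrt{\nu_j}\,|\Gamma(p_j)|/s_j$. By Cauchy–Schwarz, (1) and (3),
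$$\Gamma'(0)\le\frac\delta8+2\cdot\frac b{\sqrt d}\cdot\frac M{\sqrt2}.$$
Comparing with (4) gives $b\ge\delta\sqrt d/(5M)$. Since $M\le40\pi\sqrt{kL}$, the theorem follows. ∎

### A.3 Proof of Lemma 1

Let $T_r$ be the Chebyshev polynomial of degree $r$. Put $t=\sqrt{mp/(2r)}$ and
$$\varphi(p)=(1-p)^m\Big(\frac{T_r(t)}{rt}\Big)^2=(1-p)^m\sum_{j<r}a_jt^{2j}.$$
The absolute values of the coefficients of $T_r$ sum to at most $(1+\sqrt2)^r$. Hence $\sum_j|a_j|\le6^r$.

For $t\le1$ we have $T_r(t)^2\le1$. For $t>1$ we have $T_r(t)^2\le(2t)^{2r}\le e^{2rt^2}=e^{mp}$. Thus $\varphi(p)\le(rt)^{-2}=2/(mrp)$ for all $p>0$. This gives the second inequality, and also the first when $t>1$. The third is trivial when $t>1$.

For $t=\sin\vartheta\le1$, Fejér's identity gives
$$\Big(\frac{T_r(t)}{rt}\Big)^2=\frac1{r^2}\sum_{j,l=1}^r\cos\big(2(j-l)\vartheta\big)\in[1-2r^2t^2,\,1].$$
Since $2r^2t^2=mrp$ and $(1-p)^m\ge1-mp$, the remaining inequalities follow.

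Now define
$$W(N)=\sum_{j<r}a_j\Big(\frac m{2r}\Big)^j\frac{(N)_j\,(2m-N)_m}{(2m)_{m+j}} .$$
For $N\sim\mathrm{Bin}(2m,p)$, the last fraction has mean $p^j(1-p)^m$. So $\mathbb EW(N)=\varphi(p)$. That fraction is nonnegative and equals
$$\frac{(2m-N)_m}{(2m)_m}\cdot\frac{(N)_j}{(m)_j}\le\frac{2^{-N}(N)_j}{(m/2)^j}\le\frac{j!}{(m/2)^j}\le\Big(\frac{2r}m\Big)^j .$$
Hence $|W|\le\sum_j|a_j|\le6^r$. For $r=1$ the only coefficient is $a_0=1$, so $0\le W\le1$. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Reduction to a bounded population

The centering step is the usual median-distance selection (Hsu and Sabato, 2016). An honest gradient is within $10\sqrt d$ of $\mu$ with probability at least $0.99$. With probability $1-e^{-ck}$, more than half of the first $k_0$ gradients lie in this ball. The selected radius is then at most $20\sqrt d$, and the selected ball contains one of these gradients. So $\|o-\mu\|\le30\sqrt d$. Fix such an $o$.

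Conditioning $P_0$ on $\|x-\mu\|\le10\sqrt d$ moves its mean by at most $1$ and leaves its covariance at most $2I$. Replacing distant gradients by $o$ does not affect this conditioned distribution. Translating its mean to the origin, we may assume in A.4.2–A.4.5 that
$$P=0.94P_0+0.06Q,\qquad\mathbb E_{P_0}x=0,\qquad\mathbb E_{P_0}xx^\top\preceq2I,$$
and that $P$ is supported in a ball of diameter $\sqrt D$ containing the origin.

Fix a stage with $m\ge m_*$ and $r\le m/2$. Write
$$\kappa(x,y)=\langle x,y\rangle,\qquad\zeta=\frac D{mr},\qquad B=1+\sqrt{D/m}+\zeta .$$
The update is $U\leftarrow(1-a)U+G$, where
$$a=\frac1m\sum_{i\in S}W(N_i),\qquad G=\frac1m\sum_{i\in S}W(N_i)\,x_i .$$
We will prove
$$\tfrac1{16}\le\mathbb Ea\le1,\qquad\|\mathbb EG\|\le C\sqrt B.\tag{5}$$

#### A.4.2 The expected weights

For fixed $u$ with $\|u\|\le\sqrt D$ and $z\sim P$, Chebyshev's inequality gives $\Pr(|\langle u,z\rangle|>5\sqrt D)\le0.14$. Apply Hoeffding's inequality to each inner median, with $u=x-z_j$, and then to the outer median, with $u=y$. For fixed $x,y$ in the ball, this yields
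$$\Pr\big(|\hat\kappa(x,y)-\kappa(x,y)|>10\sqrt D\big)\le(m+1)e^{-m/4}.\tag{6}$$
We always have $|\hat\kappa-\kappa|\le2D$. Since $\tau\le10^5m^2$, a large enough $m_*$ ensures
$$\mathbb E\,\psi\big(\hat\kappa(x,y)-\kappa(x,y)\big)\le101D/\tau.\tag{7}$$

Define
$$\hat p(x)=\frac1D\,\mathbb E_{y\sim P}\,\psi(\hat\kappa(x,y)),\qquad w(x)=\mathbb E_{\hat\kappa}\,\varphi(\hat p(x))\in[0,1].$$
Given $x_i$ and $\hat\kappa$, the count $N_i$ is $\mathrm{Bin}(2m,\hat p(x_i))$. Pruning uses only the candidates, the independent copy $\hat\kappa'$ and its own coins. Therefore
$$\mathbb E[W(N_i)\mid x_1,\dots,x_m,S]=w(x_i).\tag{8}$$

**Lemma 3.** *For every $x$ in the ball, $w(x)\,\mathbb E_{y\sim P}\psi(\kappa(x,y))\le9\zeta$. Moreover, $\mathbb E_{P_0}w\ge0.99$.*

*Proof.* We use $\psi(u+u')\le4\psi(u)+4\psi(u')$. It gives
$$\mathbb E_y\psi(\kappa)\le4D\hat p(x)+4\,\mathbb E_y\psi(\hat\kappa-\kappa).$$
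Multiply by $\varphi(\hat p(x))$ and average over $\hat\kappa$. By Lemma 1 and (7), the result is at most $8\zeta+404D/\tau\le9\zeta$.

For $x\sim P_0$ and $y\sim P$ we have $\mathbb E\psi(\kappa)\le\mathbb E\kappa^2/\tau\le2D/\tau$. Hence $\mathbb E\hat p(x)\le412/\tau$, and Lemma 1 gives $1-\mathbb E_{P_0}w\le824mr/\tau\le0.01$. ∎

Let $H$ be the set of candidates drawn from $P_0$. Let $\mathcal E$ be the event that
$$\sum_{i\in H}w(x_i)\ge0.92m\qquad\text{and}\qquad\big|\hat\kappa'(x_i,x_i)-\|x_i\|^2\big|\le10\sqrt D\ \text{ for all }i .$$
By Lemma 3, Hoeffding's inequality and (6), $\Pr(\mathcal E^c)\le Ce^{-cm}$.

#### A.4.3 A shift cannot be hidden without collisions

For a symmetric kernel $h\in L^2(P\otimes P)$, let $\|h\|_2$ be its $L^2$ norm and $\|h\|_{\rm op}$ its operator norm on $L^2(P)$. Put
$$\operatorname{cut}(h)=\max_{u,u'\in[-1,1]^m}\sum_{i\ne j}u_iu_j'\,h(x_i,x_j).$$
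The next bound is of the type proved by Rudelson and Vershynin (2007).

**Lemma 4.** *For iid samples from any distribution, $\mathbb E\operatorname{cut}(h)\le4m^2\|h\|_{\rm op}+16m^{3/2}\|h\|_2$.*

*Proof.* Averaging over random bipartitions of the indices bounds $\mathbb E\operatorname{cut}(h)$ by $4Z$, where
$$Z=\mathbb E\max_{u'}\sum_{i=1}^m\Big|\sum_{j=1}^mu_j'h(x_i,y_j)\Big|$$
and $y$ is an independent sample.

For iid $\xi_i$ and independent random signs $\varepsilon_i$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_g\sum_{i=1}^m|g(\xi_i)|\le m\sup_g\mathbb E|g|+2\,\mathbb E\sup_g\sum_i\varepsilon_ig(\xi_i).$$
Applying this to the sample $x$, and using duality between $L^1$ and $L^\infty$, yields
$$Z\le m\,\mathbb E\sup_{|g|\le1}\sum_j|(hg)(y_j)|+2\sum_j\mathbb E\Big|\sum_i\varepsilon_ih(x_i,y_j)\Big| .$$
The last term is at most $2m^{3/2}\|h\|_2$. A second application, to the sample $y$, bounds the expected supremum by
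$$m\|h\|_{\rm op}+2\,\mathbb E\Big\|\sum_j\varepsilon_jh(\cdot,y_j)\Big\|_{L^1}\le m\|h\|_{\rm op}+2\sqrt m\,\|h\|_2 .\qquad∎$$

The following lemma is the main step. It says that, after weighting, a large shift in a fixed direction must appear in the off-diagonal entries of the Gram matrix, however the candidates are selected.

**Lemma 5.** *Fix a unit vector $v$. Put $g(x)=w(x)\langle v,x\rangle$ and $\bar\kappa(x,y)=w(x)w(y)\kappa(x,y)$. There is a random variable $Y\ge0$ with $\mathbb EY\le Cm^2B$ such that, for all $u\in[-1,1]^m$,*
$$\Big(\sum_iu_ig(x_i)\Big)^2\le\sum_{i\ne j}u_iu_j\bar\kappa(x_i,x_j)+Y .$$

*Proof.* Split $\bar\kappa=\kappa_1+\kappa_2$, where $\kappa_1=\bar\kappa\,\mathbf 1\{|\kappa|\le\tau\}$. Lemma 3 gives
$$\|\kappa_1\|_2^2\le9\tau\zeta\le CD,\qquad\sup_x\mathbb E_y|\kappa_2(x,y)|\le9\zeta .$$
By the Schur test, $\|\kappa_2\|_{\rm op}\le9\zeta$.

The kernel $\bar\kappa-g\otimes g$ is positive semidefinite, since it is the Gram kernel of the weighted projections onto $v^\perp$. Consequently
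$$\mathbb Eg^2\le\|\bar\kappa\|_{\rm op}\le C(\sqrt D+\zeta).$$
It also follows that $h=\kappa_1-g\otimes g$ has all its eigenvalues at least $-9\zeta$, and that $\|h\|_2\le\Lambda:=C(\sqrt D+\zeta)$.

Let $h_+$ be the finite-rank part of $h$ with eigenvalues above $\Lambda/\sqrt m$, and put $h_0=h-h_+$. Then
$$\mathbb Eh_+(x,x)=\operatorname{tr}h_+\le\Lambda\sqrt m,\qquad\|h_0\|_{\rm op}\le\Lambda/\sqrt m+9\zeta,\qquad\|h_0\|_2\le\Lambda .$$
Since $h_+$ is positive semidefinite, $-\sum_{i\ne j}u_iu_jh_+(x_i,x_j)\le\sum_ih_+(x_i,x_i)$.

Now expand the square and substitute $g\otimes g=\bar\kappa-\kappa_2-h_+-h_0$ off the diagonal. This proves the stated inequality with
$$Y=\sum_ig(x_i)^2+\sum_{i\ne j}|\kappa_2(x_i,x_j)|+\sum_ih_+(x_i,x_i)+\operatorname{cut}(h_0).$$
By the bounds above and Lemma 4, $\mathbb EY\le C(m^{3/2}\Lambda+m^2\zeta)\le Cm^2B$. ∎

#### A.4.4 The bound on $\mathbb EG$

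Fix a unit vector $v$, and take $g$ and $Y$ from Lemma 5. By (8), $\langle v,\mathbb EG\rangle=\frac1m\mathbb E\sum_{i\in S}g(x_i)$.

Suppose that $\mathcal E$ holds and $S\neq\emptyset$. At most $m/2$ candidates were deleted, so
$$\sum_{i\in S\cap H}w(x_i)\ge0.4m.\tag{9}$$
Set
$$\lambda=\frac{\sum_{i\in S}w(x_i)}{\sum_{i\in S\cap H}w(x_i)}\in[1,2.5],\qquad u_i=\tfrac12\mathbf 1_S(i)\big(1-\lambda\mathbf 1_H(i)\big)\in[-1,1].$$
The vector $\alpha_i=u_iw(x_i)$ sums to zero, is supported on $S$, and has $\|\alpha\|^2\le m$. The stopping rule gives $A(\alpha)\le\theta m$. Hence
$$\sum_{i\ne j}u_iu_j\bar\kappa(x_i,x_j)\le\theta m+10m\sqrt D\le Cm^2B .$$
We also have $\sum_{i\in S}g(x_i)=2\sum_iu_ig(x_i)+\lambda\sum_{i\in S\cap H}g(x_i)$. Lemma 5 therefore gives
$$\Big|\sum_{i\in S}g(x_i)\Big|\le2\sqrt{Cm^2B+Y}+2.5\sum_{i\in H}|\langle v,x_i\rangle| .$$
This inequality also holds when $S=\emptyset$, and its right side has expectation at most $Cm\sqrt B$.

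The event $\mathcal E^c$ contributes at most $C\sqrt De^{-cm}\le C\sqrt D/m\le C\sqrt\zeta$ to $|\langle v,\mathbb EG\rangle|$. Since $v$ was arbitrary, $\|\mathbb EG\|\le C\sqrt B$.

#### A.4.5 The bound on $\mathbb Ea$

The upper bound follows from (8). For the lower bound, we first find a large set of candidates that passes the test.

Under $P_0$, the kernel $\kappa$ has operator norm at most $2$ and $L^2$ norm at most $\sqrt{2D}$. Let $\mathsf M$ be the Gram matrix of the honest candidates with its diagonal set to zero. By Lemma 4 and Markov's inequality, with probability at least $0.9$,
$$\|\mathsf M\|_{\infty\to1}\le C(m^2+m^{3/2}\sqrt D).$$
This bound and $\mathcal E$ hold together with probability at least $0.8$. Assume both.

Grothendieck's factorization theorem (Pisier, 2012) provides numbers $\lambda_i\ge0$ with $\sum_i\lambda_i\le2\|\mathsf M\|_{\infty\to1}$ such that $|\alpha^\top\mathsf M\alpha|\le\sum_i\lambda_i\alpha_i^2$ for all $\alpha$. Discard from $H$ the indices with $\lambda_i>200\|\mathsf M\|_{\infty\to1}/m$. There are at most $0.01m$ of them, so the remaining set $H'$ has $|H'|\ge0.91m$. For large enough $C_1$,
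$$|A(\alpha)|\le\tfrac\theta{10}\|\alpha\|^2\qquad\text{for all zero-sum }\alpha\text{ supported on }H'.\tag{10}$$

Consider a deletion step. Its maximizer $\alpha$ is an eigenvector of the form $A$ restricted to zero-sum vectors on $S$. The eigenvalue $\rho$ has the largest modulus, and $|\rho|>\theta$.

Let $\alpha'$ be the orthogonal projection of $\alpha$ onto the zero-sum vectors on $S\cap H'$, and put $e=\alpha-\alpha'$. Then
$$|A(\alpha')|=\big|\rho(1-2\|e\|^2)+A(e)\big|\ge|\rho|\,(1-3\|e\|^2).$$
By (10), $\|e\|^2\ge0.3$.

Let $t=\sum_{i\notin H'}\alpha_i^2$. Since $|S|\ge m/2$ and $|S\setminus H'|\le0.09m$,
$$\|e\|^2=t+\frac{\big(\sum_{i\notin H'}\alpha_i\big)^2}{|S\cap H'|}\le t\,\frac{|S|}{|S\cap H'|}\le\frac t{0.82}.$$
So each step deletes an index outside $H'$ with probability $t\ge0.24$. The expected number of deletions is therefore at most $0.09m/0.24=3m/8$.

By Markov's inequality, $S\ne\emptyset$ with probability at least $1/4$. Using (8) and (9), we get $\mathbb Ea\ge0.8\cdot\frac14\cdot0.4\ge\frac1{16}$. This completes the proof of (5).

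#### A.4.6 Combining the stages

For small $c_1$, every stage has $r_j\le m_j/2$. Put $B_0=1+\sqrt{d/k}+d/(kL)$. We have $m_j\ge c\gamma^jk$ and $r_j\ge c\gamma^jL$, so stage $j$ has $B\le C\gamma^{-2j}B_0$.

Given $o$, each stage is independent of the estimate that it updates. Let $b_j$ be the conditional bias after stage $j$. By (5),
$$b_j\le\gamma^2b_{j+1}+C\gamma^{-j}\sqrt{B_0},\qquad b_{J+1}\le\sqrt D .$$
Since $\gamma^{J+1}k_0<m_*$ and $L\le k$,
$$b_0\le C\sqrt{B_0}\sum_{j\ge0}\gamma^j+(m_*/k_0)^2\sqrt D\le C\sqrt{B_0}.$$
Returning to the original honest mean adds at most $1$.

Identity (8) holds for every value of $o$. So $\mathbb E[U\mid o]$ is always a convex combination of points within $40\sqrt d$ of $o$. A failed centering step thus adds at most $e^{-ck}(2R+40\sqrt d)\le C\sqrt d/k$ to the bias, by the assumption on $k$. This proves the bias bound.

It remains to check the budget. A stage with $r=1$ takes a convex combination. A stage with $r\ge3$ multiplies $\max\{\|U-o\|,40\sqrt d\}$ by at most $1+2\cdot6^r\le8^r$. The values $r_j\ge3$ sum to at most $32c_1L$. For small $c_1$ we therefore always have
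$$\|U-o\|\le40\sqrt d\,K^{1/4}.$$
Since $\|o\|\le R$, the output is bounded. Finally,
$$\mathbb E\|U-\mu\|^2\le Cd\sqrt K+CR^2e^{-ck}\le Kd,$$
because $K\ge k\ge C$. ∎

### A.5 Proof of Theorem 3

Let $g_t=\nabla F(\mathbf w_t)$, let $\bar U_t$ be the conditional mean of $U_t$ given the past and the current population, and let $L_F$ be the Lipschitz constant of $\nabla F$. From $\|\bar U_t-g_t\|\le b$ we get $\langle g_t,\bar U_t\rangle\ge\frac12(\|g_t\|^2-b^2)$. Summing the descent inequality gives
$$\frac12\sum_{t\le T}\eta_t(\|g_t\|^2-b^2)\le F(\mathbf w_1)-\inf F-\sum_{t\le T}\eta_t\langle g_t,U_t-\bar U_t\rangle+\frac{L_F}2\sum_{t\le T}\eta_t^2\|U_t\|^2 .$$
Both $g_t$ and $U_t$ are bounded. So the last sum converges, and the sum before it is an $L^2$-bounded martingale, which converges almost surely. Dividing by $\sum_{t\le T}\eta_t\to\infty$ proves the theorem. ∎
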